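# Critical Overlap Radii for Finite-Time Feasibility under Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how much consecutive feasible sets must overlap for a solver with one query per time step to become and remain feasible. The costs are $\sigma$-strongly convex with condition number $\kappa$. On the intersection of consecutive feasible sets, which contains both minimisers, the gradient changes by at most $\delta$. Projected gradient descent is known to succeed when the overlap radius exceeds $(\kappa-1)\delta/(2\sigma)$. For large $\kappa$, and in the worst case over the dimension, we show that the critical radius is $\Theta(\kappa\delta/\sigma)$ for deterministic solvers, but $\Theta(\sqrt\kappa\,\delta/\sigma)$ for randomised solvers that succeed almost surely. In dimension $n\ge\kappa^8$, the gain from randomisation can require $\exp(n/\kappa^7)$ steps. If new constraints are known to keep a clearance from the minimiser, the critical radius is $\Theta(\sqrt\kappa\,\delta/\sigma)$ for both kinds of solver, and no exponential delay is needed.**

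## I. Introduction

A solver for a time-varying problem must often act before the current constraints are known. Its action can be guaranteed feasible only if part of the previous feasible set survives. Selvaratnam, Shames, Manton and Zamani [11] formalised this through an *overlap radius* $R$: feasible points within distance $R$ of the minimiser stay feasible for one more step. They also showed that the minimiser moves by at most $V=\delta/\sigma$ per step, provided that consecutive minimisers are mutually feasible and the gradient changes by at most $\delta$ on the common feasible set. Projected gradient descent then has steady-state error at most $(\kappa+1)V/2$, and it is eventually feasible if $R>(\kappa-1)V/2$. We ask how far any solver can lower this radius under the same assumptions.

Tracking bounds for gradient iterations go back to [9] and [12]. The closest work on their optimality is [7], which assumes only that the minimiser moves by at most $V$. It proves the lower bound $(\sqrt\kappa-1)V/2$ for linear-span methods in infinite dimension, and attains $O(\sqrt\kappa V)$ by repeatedly querying an outdated cost. Acceleration with current gradients is obtained in [6], for convex costs on a fixed compact domain. Nested feasible sets are studied in [10], where the criteria are regret, movement and cumulative violation. These results do not determine the overlap needed for feasibility.

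Several of our tools are borrowed. The accelerated step is the variant of Nesterov's method in [1], and restarting from a combination of its two sequences appears in [4]. The lower bounds use resisting oracles and maxima of hidden linear forms [8], local smoothing [5], and a norm term that neutralises distant queries [3].

Our results for large $\kappa$, in the worst case over the dimension, are as follows. *Clearance* is a strengthening of overlap, defined in Section II, which holds in the constrained example of [11].

| Critical radius | Deterministic | Randomised |
|---|---|---|
| Overlap | $\Theta(\kappa V)$ | $\Theta(\sqrt\kappa V)$ |
| Clearance | $\Theta(\sqrt\kappa V)$ | $\Theta(\sqrt\kappa V)$ |

The main result is Theorem 4.1. In any dimension $n\ge\kappa^8$, it gives instances with overlap of order $\kappa V$ on which a given deterministic solver is infeasible at *every* step, even with access to derivatives of all orders. Yet a single sufficiently accurate iterate would let an accelerated method stay feasible forever. The new ingredient is a feasible set that becomes thin in the direction of a future cut without revealing that direction.

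Section II states the model. Section III gives the upper bounds, and Section IV constructs the main example. Section V proves a lower bound valid for every radius and collects the critical radii.

## II. Problem Formulation

Fix $0<\sigma\le L$ and $\delta>0$, and put $\kappa:=L/\sigma$ and $V:=\delta/\sigma$. We write $B(x,r)$ for a closed Euclidean ball, $P_X$ for projection onto $X$, and $t_+:=\max\{t,0\}$. An *instance* is a sequence of problems $\min_{x\in X_k}f_k(x)$, $k\ge0$, with minimisers $x_k^\star$. The first two assumptions are in force throughout.

*Assumption 1 (Regularity):* Each $X_k\subset\mathbb R^n$ is non-empty, closed and convex. Each $f_k$ is $C^2$, with $\sigma I\preceq\nabla^2f_k\preceq LI$ on $\mathbb R^n$.

*Assumption 2 (Slow variation):* For every $k$, the set $X_k\cap X_{k+1}$ contains $x_k^\star$ and $x_{k+1}^\star$, and $\|\nabla f_{k+1}-\nabla f_k\|\le\delta$ on this set.

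These are Assumptions 1–3, 6 and 7 of [11]. They imply $\|x_{k+1}^\star-x_k^\star\|\le V$ [11, Proposition 4.3].

*Assumption 3 (Overlap $R$):* For every $k$, $X_k\cap B(x_k^\star,R)\subset X_{k+1}$.

*Assumption 4 (Clearance $R$):* Each $X_{k+1}$ comes with a closed convex set $Y_{k+1}$, disclosed to the solver, such that
$$B(x_k^\star,R)\subset Y_{k+1},\qquad X_k\cap Y_{k+1}\subset X_{k+1}.$$

*Remark 2.1:* Assumption 3 is Assumption 5 of [11] without its restriction on the size of $R$. Clearance $R$ implies overlap $R$. In [11, Section V-B], clearance holds with $Y_{k+1}$ the newly added half-space. For a fixed feasible set, it holds with $Y_{k+1}=\mathbb R^n$.

A *solver* knows $n,\sigma,L,\delta,R$ and has unlimited memory and computation. In round $k$ it

1. commits to an iterate $x_k$;
2. learns the whole of $X_k$, and $Y_k$ if there is one;
3. chooses any $q_k\in\mathbb R^n$, and receives the value and all existing derivatives of $f_k$ at $q_k$.

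Our upper bounds use only the gradient at $q_k=x_k$. Instances do not depend on a solver's random choices.

The *tracking error* is $e_k:=\|x_k-x_k^\star\|$. A run is *finite-time feasible* if $x_k\in X_k$ for all large $k$. The *critical overlap radius* of a class of solvers is the infimum of those $R$ for which, in every dimension, some solver in the class is finite-time feasible on every instance with overlap $R$. A randomised solver must succeed with probability one. The *critical clearance radius* is defined in the same way.

We use two facts about projected gradient descent from [11, Theorem 3.2, Remark 3.3 and Proposition 4.1]. With step size $1/L$,
$$e_{k+1}\le(1-1/\kappa)e_k+V.\tag{1}$$
With step size $2/(\sigma+L)$, it has $\limsup e_k\le(\kappa+1)V/2$, and it is finite-time feasible under overlap $R>(\kappa-1)V/2$.

## III. Upper Bounds

### A. Blocks of accelerated steps

Set
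$$T:=\lfloor2\sqrt\kappa\rfloor,\qquad\theta_i:=\frac2{i+2},\qquad\alpha_i:=\frac{i+1}{2L},\qquad\gamma_i:=\frac{i(i+1)}{4\kappa}.$$
Then $\gamma_{T-1}\le1$ and $2/3\le\gamma_T\le3/2$.

A *block* starts from a point $u_0=z_0$, and we count time from its first round. In round $i$ it commits to $x_i=(1-\theta_i)u_i+\theta_iz_i$. If $i\ge1$ and $u_i\notin X_i$, the block is *interrupted*, and we set $t:=i$. Otherwise it computes
$$z_{i+1}=P_{X_i}\big(z_i-\alpha_i\nabla f_i(x_i)\big),\qquad u_{i+1}=(1-\theta_i)u_i+\theta_iz_{i+1}.$$
After $T$ such updates the block is *complete*, and $t:=T$. A complete block uses $T$ rounds, and an interrupted one uses $t+1$. In either case the output is
$$w:=\frac{(1+\gamma_t)u_t+z_t}{2+\gamma_t}.$$

*Lemma 3.1 (One block):* Let $r:=\|x_0-x_0^\star\|$ be the initial error of the block, and let $r_i:=r+2(i-1)V$. Then
$$u_i,z_i\in X_{i-1}\cap B(x_{i-1}^\star,r_i)\qquad(1\le i\le t),\tag{2}$$
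$$\|w-x_{t-1}^\star\|^2+\|w-u_t\|^2\le\frac{r_t^2}{1+\gamma_t/2}.\tag{3}$$

*Proof:* Membership of $X_{i-1}$ follows from $u_1=z_1$ and the interruption rule.

Let $A_i:=\gamma_i/\sigma$, so that $\alpha_i=A_{i+1}-A_i=\theta_iA_{i+1}$ and $L\alpha_i^2\le A_{i+1}$. Let $l\le f_i$ be the linearisation of $f_i$ at $x_i$. We have $u_{i+1}-x_i=\theta_i(z_{i+1}-z_i)$, and $z_{i+1}$ minimises $\alpha_il+\frac12\|\cdot-z_i\|^2$ over $X_i$. Hence
$$\begin{aligned}A_{i+1}f_i(u_{i+1})&\le A_il(u_i)+\alpha_il(z_{i+1})+\tfrac12\|z_{i+1}-z_i\|^2\\&\le A_if_i(u_i)+\alpha_if_i(x_i^\star)+\tfrac12\|z_i-x_i^\star\|^2-\tfrac12\|z_{i+1}-x_i^\star\|^2.\end{aligned}$$
For $u\in X_i$, put $G_i(u):=\big(2(f_i(u)-f_i(x_i^\star))/\sigma\big)^{1/2}\ge\|u-x_i^\star\|$. The inequality above becomes
$$\gamma_{i+1}G_i(u_{i+1})^2+\|z_{i+1}-x_i^\star\|^2\le\gamma_iG_i(u_i)^2+\|z_i-x_i^\star\|^2,\tag{4}$$
where the first term on the right is absent for $i=0$.

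Now let $u\in X_i\cap X_{i+1}$ and $v:=\|x_{i+1}^\star-x_i^\star\|$. Integrate $\nabla f_{i+1}-\nabla f_i$ from $x_{i+1}^\star$ to $u$, and use $G_i(x_{i+1}^\star)\ge v$. This gives
$$G_{i+1}(u)^2\le G_i(u)^2-v^2+2V(G_i(u)+v)\le(G_i(u)+V)^2.$$
So replacing $(G_i,x_i^\star)$ by $(G_{i+1},x_{i+1}^\star)$ raises the square root of the left side of (4) by at most $V\sqrt{1+\gamma_{i+1}}\le2V$. By induction,
$$\gamma_i\|u_i-x_{i-1}^\star\|^2+\|z_i-x_{i-1}^\star\|^2\le r_i^2.\tag{5}$$
In particular, $z_1,\dots,z_i$ all lie in $B(x_{i-1}^\star,r_i)$. So does their convex combination $u_i$, which proves (2).

Finally, add $\|u_t-x_{t-1}^\star\|^2\le r_t^2$ to (5) with $i=t$. The resulting left side is $2+\gamma_t$ times the left side of (3). ■

Let $r'$ be the error of a block's output in the round after the block. Since $\gamma_T\ge2/3$, every complete block satisfies
$$r'\le\tfrac78r_T+V\le\tfrac78(r+2TV).\tag{6}$$
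The fixed point of the right side is $14TV$.

*Proposition 3.2 (Warm start):* Assume overlap $R\ge40\sqrt\kappa V$. Suppose a block has initial error $r\le7R/8$, and each later block starts from the preceding output. Then none of these blocks is interrupted, all iterates after the first are feasible, and
$$\limsup_{k\to\infty}e_k\le32\sqrt\kappa V.\tag{7}$$

*Proof:* We have $2TV\le R/10$, so $r_i<R$. By (2) and overlap, $u_i,z_i\in X_i$ for $1\le i\le t$. The block is therefore complete, and $x_1,\dots,x_{T-1}$ and $x_T=w$ are feasible. By (6), $r'\le7R/8$, so the argument repeats. The initial errors have upper limit at most $14TV$, and errors within a block exceed its initial error by at most $2TV$. ■

### B. Randomised restarts

The *randomised solver* runs blocks in succession, with one modification. After an interruption, it takes $\lceil2\kappa\rceil$ projected gradient steps of size $1/L$ from $w$. It adds to the result an independent uniform vector from $B(0,3\kappa V)$, and starts the next block there.

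*Theorem 3.3 (Randomised feasibility):* Under overlap $R\ge40\sqrt\kappa V$, the randomised solver is almost surely finite-time feasible and satisfies (7). If $e_0\le\kappa V$, the expected time of its last infeasible iterate is $O(\kappa^{1+n/2})$.

*Proof:* Let $d_j$ be the error of the point to which the $j$th random vector is added. If another interruption follows, Proposition 3.2 shows that all intervening blocks have $r>7R/8>14TV$. By (6), their initial errors do not increase. The next gradient phase thus begins with error at most $d_j+3\kappa V+2TV\le d_j+7\kappa V$. By (1),
$$d_{j+1}\le d_j/7+2\kappa V.$$
Hence $d_j\le3\kappa V$ for all $j$ beyond a non-random index.

For such $j$, the sampling ball contains a ball of radius $3\sqrt\kappa V$ whose points all lie within $6\sqrt\kappa V$ of the minimiser. So Proposition 3.2 applies to the next block with conditional probability at least $\kappa^{-n/2}$. Almost surely, there are only finitely many interruptions. After the last one, (6) eventually gives $r\le7R/8$.

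If $e_0\le\kappa V$, then every $d_j$ is at most $3\kappa V$. Each attempt begins with $r\le6\kappa V$, and within $O(1+\log\kappa)$ blocks it is interrupted or reaches $r\le7R/8$. It therefore costs $O(\kappa)$ rounds. The expected number of attempts is at most $1+\kappa^{n/2}$. ■

*Remark 3.1:* If $R\ge40\kappa V$, the random vector can be omitted, since $3\kappa V\le7R/8$. A deterministic solver then achieves (7).

### C. Restarts under clearance

Under Assumption 4, an interruption carries information. Since $u_t\in X_{t-1}\setminus X_t$, we have $u_t\notin Y_t$. Let $\nu$ be the unit vector along $P_{Y_t}(u_t)-u_t$. As $x_{t-1}^\star-R\nu\in Y_t$, the projection inequality gives
$$x_{t-1}^\star\in H:=\{x:\nu^\top(x-u_t)\ge R\}.$$
The *clearance solver* runs blocks in succession, and replaces the output of an interrupted block by $w':=P_H(w)$. Early interruptions are then compensated by the projection, and late ones by the acceleration already achieved.

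*Theorem 3.4 (Deterministic feasibility):* Under clearance $R\ge40\sqrt\kappa V$, the clearance solver satisfies (7), and $x_k\in X_k$ for all $k>100\sqrt\kappa\,e_0/R$.

*Proof:* Consider an interrupted block. Since $\|w'-u_t\|\ge R$, we have $\|w'-w\|^2+\|w-u_t\|^2\ge R^2/2$. Put $s:=R\sqrt{\gamma_t/6}\ge tR/(5\sqrt\kappa)$. The projection inequality, (3) and $\gamma_t\le1$ give
$$\|w'-x_{t-1}^\star\|^2\le r_t^2-\frac{\gamma_tr_t^2}3-\frac{R^2}2\le r_t^2-2r_ts.$$
It follows that $r_t\ge2s$ and $\|w'-x_{t-1}^\star\|\le r_t-s$. The next block starts at time $t+1$, so
$$r'\le r+2tV-s\le r-\frac{3tR}{20\sqrt\kappa}.$$
This block uses at most $2t$ rounds.

By (6), a complete block with $r>7R/8$ has $r'\le r-7R/320$, and it uses at most $2\sqrt\kappa$ rounds. In both cases the initial error falls by at least $R/(100\sqrt\kappa)$ per round used. Proposition 3.2 therefore applies by time $100\sqrt\kappa\,e_0/R$. ■

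## IV. A Constrained Example

*Theorem 4.1 (Permanent infeasibility):* There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge\kappa^8$. There is a family of instances with overlap $c\kappa V$, clearance $c\sqrt\kappa V$ and $\|x_0^\star\|\le\kappa V$ that has these properties.

(a) For each deterministic solver, some member of the family gives
$$x_k\notin X_k\quad\text{and}\quad e_k\ge c\kappa V\tag{8}$$
for every $k\ge0$.

(b) For each randomised solver, there is a member on which, with probability at least $1-\exp(-n/\kappa^7)$, (8) holds for all $k\le\exp(n/\kappa^7)$.

The proof occupies this section. Set
$$N:=\lfloor\kappa/4000\rfloor,\quad M:=\lceil N^{4/3}\rceil,\quad D:=\lceil2N\ln N\rceil,\quad Q:=\lfloor\exp(n/N^7)\rfloor,$$
$$\varrho:=30\sqrt N,\qquad a:=100N,\qquad\lambda:=1/(20a),\qquad\eta:=N^{-2}.$$
We take $N$ large. Asymptotic notation refers to $N\to\infty$ and is uniform in everything else. Let $S$ be the smoothing operator of Lemma A.1, with parameters $\lambda$ and $\eta$.

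### A. Construction

Choose $3M$ mutually orthogonal subspaces $E_0,\dots,E_{3M-1}$ of $\mathbb R^{n-1}$. In each, choose unit vectors indexed by the words in $\{1,\dots,Q\}^{D+N}$, with pairwise inner products at most $1/(2N^2)$ in modulus. Lemma A.2 allows this in total dimension $O(MN^4D\ln Q)=o(n)$.

The instances are indexed by sequences $\omega\in\{1,\dots,Q\}^{\mathbb Z}$ with $\omega_j=1$ for $j<0$. Let $v_j=v_j(\omega)$ be the vector in $E_{j\bmod3M}$ indexed by $(\omega_{j-D-N+1},\dots,\omega_j)$. Any $3M$ consecutive vectors $v_j$ are orthonormal.

For $x=(y,\tau)\in\mathbb R^{n-1}\times\mathbb R$, write
$$\xi_j:=v_j^\top y,\qquad s:=\sqrt N\,\tau.$$
With $\varphi(t):=10(1-t^2)$, define
$$\ell_j(x):=\varphi\Big(\frac{s-j}N\Big)+\tfrac12(\xi_{j-1})_+-\xi_j,$$
$$h_m(x):=\max\Big\{0,\ \|y\|-\varrho,\ 11-\xi_{m+1},\ \max_{|j-m|\le M}\ell_j(x)\Big\},$$
$$g_m(x):=\tfrac12\|y\|^2+\frac{1001}N(s-m)^2+a\,h_m(x).$$
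The coefficient of $\tau^2$ in $a\ell_j$ is $-1000$. Thus $g_m$ is a maximum of 1-strongly convex functions.

Let $K_m$ be the compact convex set defined by
$$\|y\|\le\varrho-1,\qquad|s-m|\le N/4,\tag{9}$$
$$\xi_m\ge5,\tag{10}$$
$$\big(v_i(\omega')-v_j(\omega')\big)^\top y\le\exp\Big(\frac{j-m}{2N}\Big)\Big(1-\frac{s-m}N\Big).\tag{11}$$
Constraint (11) is imposed for all $m+2\le j\le m+D$ and $j<i\le j+N$, and for every $\omega'$ that agrees with $\omega$ up to index $m$. Hence $K_m$ depends only on the symbols up to $\omega_m$.

Before rescaling, the instance is
$$f_k:=Sg_{2k},\qquad X_k:=Y_k:=K_{2k}.$$

*Remark 4.1:* The cut (10) makes $\ell_{m+1}$ mask the later terms at the solver's feasible queries, and the term $11-\xi_{m+1}$ does the same at infeasible ones. This cut passes within $O(1)$ of the minimiser, whereas we need overlap of order $\sqrt N$. The constraints (11) close that gap: a feasible point can lower $\xi_{m+2}$ substantially only by lowering $N$ further coordinates. They cover all possible futures, so they reveal nothing about the true one. Their dependence on $s$ lets them tighten around the moving minimiser without removing any previously feasible point.

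### B. Verification of the assumptions

Let $\bar x_m$ be the unconstrained minimiser of $Sg_m$.

*Lemma 4.2 (Minimiser):* The point $\bar x_m$ is within $O(1/N)$ of a point $(y^\circ,\tau^\circ)$ with $|\sqrt N\tau^\circ-m|\le1$, $\|y^\circ\|\le29\sqrt N$ and
$$y^\circ=\sum_{|j-m|\le M}p_jv_j,\qquad0\le p_j\le20,\qquad p_j=2\varphi\Big(\frac{j-m}N\Big)_++O(1/N).$$

*Proof:* By Lemma A.1(a), it suffices to show that the minimiser of $g_m$ has this form. Fix $s$ with $|s-m|\le1$, and put $\varphi_j:=\varphi((s-j)/N)$. Define $p_j=0$ for $j\le s-N$, and thereafter
$$p_j=(\varphi_j+p_{j-1}/2)_+.$$
Then $0\le p_j\le20$. Let $d_j:=p_j-2(\varphi_j)_+$. Since $\varphi_+$ is 20-Lipschitz, considering the two signs of $\varphi_j$ gives $|d_j|\le|d_{j-1}|/2+20/N$. Hence $|d_j|\le40/N$.

For $j\ge s+N+1$ we have $\varphi_j\le-20/N$ and $p_{j-1}\le40/N$, so $p_j=0$. At most $2N+1$ of the $p_j$ are therefore non-zero. The vector $y(s):=\sum p_jv_j$ has norm at most $29\sqrt N$, and $h_m$ vanishes there.

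Take any $y$, with the same $s$, and let $h$ be the value of $h_m$. The inequalities $\ell_j\le h$ give $(\xi_j)_+\ge p_j-2h$ by induction on $j$. With $\Psi(s):=\frac12\sum p_j^2$,
$$\tfrac12\|y\|^2\ge\Psi(s)-2h\sum p_j\ge\Psi(s)-ah.$$
Thus $\min_yg_m=\Psi(s)+1001(s-m)^2/N$, attained at $y(s)$. Since $\Psi$ has period one, this value is smaller at $s=m$ than at $s=m\pm1$. The partial minimum is convex in $s$, so the global minimiser has $|s-m|\le1$. ■

The linear functional $\Lambda_m(x):=\frac1N\sum_{i=m+3}^{m+N+2}\xi_i$ has norm $N^{-1/2}$. Lemma 4.2 gives
$$\Lambda_m(\bar x_m)=2\int_0^1\varphi+o(1)\ge13.\tag{12}$$

*Lemma 4.3 (Clearance):* For $m'\in\{m-2,m,m+2\}$, we have $B(\bar x_m,1/2)\subset K_{m'}$.

*Proof:* On this ball, $\|y-y^\circ\|\le1/2+o(1)$ and $|s-m'|=O(\sqrt N)$. Constraints (9) and (10) follow.

Consider a constraint (11) of $K_{m'}$. Its indices satisfy $m\le j<i\le m'+D+N\le m+M$. If $\omega'$ agrees with $\omega$ up to index $i$, its left side at $y^\circ$ is $p_i-p_j\le O(1/N)$.

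Otherwise, the two sequences differ somewhere in $(m',i]$, so $v_i(\omega')$ and $v_i$ have different index words. Then $v_i(\omega')^\top y^\circ\le10/N^2$. Also $v_j(\omega')^\top y^\circ\ge-10/N^2$, whether or not $v_j(\omega')=v_j$.

In both cases, the left side of (11) is at most $\sqrt2/2+o(1)$ on the ball. The right side is at least $1-o(1)$. ■

In particular, $x_k^\star=\bar x_{2k}$, and consecutive minimisers are mutually feasible.

*Lemma 4.4 (Overlap):* $K_m\cap B(\bar x_m,\sqrt N/5)\subset K_{m+2}$.

*Proof:* Let $x$ belong to the left side. Then $|s-m-2|\le N/5+4$, which gives (9) for $K_{m+2}$.

Put $b:=1-(s-m)/N\in[3/4,5/4]$. The right side of (11) for $K_{m+2}$ is
$$\exp\Big(\frac{j-m}{2N}\Big)\exp\Big(-\frac1N\Big)\Big(b+\frac2N\Big)\ge\exp\Big(\frac{j-m}{2N}\Big)b.$$
For $j\le m+D$, the constraint is therefore implied by one of $K_m$. For $j>m+D$, its right side is at least $3N/4\ge2\varrho$, so it holds by (9).

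Finally, (11) for $K_m$ with $\omega'=\omega$ and $j=m+2$ gives $\xi_{m+2}\ge\xi_i-2$ for $m+3\le i\le m+N+2$. Averaging over $i$ and using (12),
$$\xi_{m+2}\ge\Lambda_m(x)-2\ge13-\tfrac15-2>5.$$
This is (10) for $K_{m+2}$. ■

*Lemma 4.5 (Gradient variation):* On $K_m\cap K_{m+2}$,
$$\|\nabla Sg_{m+2}-\nabla Sg_m\|\le4004/\sqrt N.$$

*Proof:* Let $U$ be the open 1-neighbourhood of $K_m\cap K_{m+2}$, and let $m'\in\{m,m+2\}$. On $U$ we have $\|y\|\le\varrho$, $\xi_{m'}\ge4$ and $|s-m'|\le N/4+\sqrt N$. Hence
$$\ell_{m'+1}\ge\varphi(1/4)-o(1)+2-\xi_{m'+1}\ge11-\xi_{m'+1}.$$
For $|j-m|\ge M-2$, we also have $\ell_j\le\varphi(M/N-1)+3\varrho/2<0$. So $h_m=h_{m+2}$ on $U$, and $g_{m+2}-g_m$ is affine there, with slope $4004/\sqrt N$.

Each term of $h_{m'}$ is $3/2$-Lipschitz in $y$, and has $\tau$-derivative $O(M/N^{3/2})=o(1)$ on $U$. The quadratic part of $g_{m'}$ has gradient $O(\sqrt N)$ there. Thus the subgradients of $g_{m'}$ on $U$ have norm at most $2a$. By Lemma A.1(b), its proximal map moves points of $U$ by at most $2a\lambda=1/10$. Lemma A.1(d) now applies. ■

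### C. Information available to the solver

Call an index $j$ *hidden from* $x=(y,\tau)$ if $|\xi_j|\le\|y\|/N$. Let $\hat g_m$ be obtained from $g_m$ by deleting all $\ell_j$ with $j\ge m+2$. It depends only on the symbols up to $\omega_{m+1}$.

*Lemma 4.6 (Hidden indices):*

(i) If $m+1,\dots,m+M$ are hidden from $q$, then $S\hat g_m=Sg_m$ near $q$.

(ii) If $m,\dots,m+M$ are hidden from $x$, then $x\notin K_m$ and $\|x-\bar x_m\|\ge12\sqrt N$.

*Proof:* (i) Let $y_q$ be the first component of $q$. Let $(y,\tau)$ be the proximal point of $\hat g_m$ at a point of $B(q,2\eta)$. Optimality in $y$ gives
$$\|(1+\lambda)y-y_q\|\le\tfrac32a\lambda+2\eta\le\tfrac1{10}.$$
At this proximal point, $|\xi_j|\le\epsilon:=\|y\|/N+1/5$ for $m<j\le m+M$. Every deleted term is therefore at most $10+3\epsilon/2$.

If $\|y\|\le2\varrho$, then $\epsilon\le2/5$, and this bound is at most $11-\xi_{m+1}$. If $\|y\|>2\varrho$, it is at most $\|y\|/2\le\|y\|-\varrho$. In either case $\hat g_m=g_m$ at the proximal point, and Lemma A.1(c) applies.

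(ii) Both claims are immediate if $\|y\|>2\varrho$. Otherwise, $\xi_m\le1$ and $\Lambda_m(x)\le1$, and the claims follow from (10) and (12). ■

*Proof of Theorem 4.1:* By Lemma A.1(a) and Lemmas 4.3–4.5, the instance satisfies Assumptions 1 and 2 with parameters $1/2$, $\kappa/2$ and $4004/\sqrt N$. It has overlap $\sqrt N/5$ and clearance $1/2$. Its value of $V$ is $V_0=8008/\sqrt N$, so
$$\kappa V_0=\Theta(\sqrt N),\qquad\sqrt\kappa V_0=\Theta(1),\qquad\|x_0^\star\|\le\varrho\le\kappa V_0.$$
With $\zeta:=V/V_0$, replacing $f_k$ by $2\sigma\zeta^2f_k(\cdot/\zeta)$ and $X_k$ by $\zeta X_k$ gives the prescribed $\sigma,L,\delta$. So it suffices to treat the unscaled instance.

Consider a simulated run in which round $k$ discloses $K_{2k}$ but answers the query using $S\hat g_{2k}$. Apart from the solver's randomness, $x_k$ then depends only on symbols before $\omega_{2k}$, and $q_k$ only on symbols up to $\omega_{2k}$. Call round $k$ *good* if $2k,\dots,2k+M$ are hidden from $x_k$ and $2k+1,\dots,2k+M$ are hidden from $q_k$. By Lemma 4.6 and induction, as long as all rounds are good, the simulated and true runs coincide and (8) holds.

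Each requirement that $j$ be hidden concerns a point determined by the symbols before $\omega_j$. Given those symbols, Lemma A.2 shows that the requirement excludes fewer than $2N^2$ values of $\omega_j$.

For (a), each index $j$ is subject to at most $M+2$ requirements, and $2N^2(M+2)<Q$. We can therefore choose $\omega_0,\omega_1,\dots$ in turn so that every round is good.

For (b), draw these symbols independently and uniformly. Put $J:=\exp(n/\kappa^7)$, so that $N^4\le J$ and $Q\ge J^3$. The probability that some round $k\le J$ is not good is at most
$$\frac{4(J+1)(M+1)N^2}Q\le\frac{JN^4}Q\le\frac1J.$$
Averaging gives a fixed $\omega$ with the same bound. ■

*Remark 4.2:* No constraint is active at a minimiser in these instances. The feasible sets have uniformly bounded diameter, so the uniform Lipschitz condition of [11, Assumption 8] also holds. For fixed $\kappa$ large enough that $c\kappa\ge40\sqrt\kappa$, Theorems 3.3 and 4.1 show that the optimal worst-case expected time to permanent feasibility on this family is $\exp(\Theta(n))$.

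## V. The Critical Radii

### A. A lower bound for every radius

Theorem 4.1(b) delays a randomised solver only for a finite time. A simpler construction limits such solvers forever, at the scale $\sqrt\kappa V$.

*Proposition 5.1:* There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$, $n\ge\kappa^4$ and $R>0$. For each randomised solver, there is an instance with clearance $R$ on which, almost surely, $e_k\ge c\sqrt\kappa V$ infinitely often. If $R<c\sqrt\kappa V$, then almost surely $x_k\notin X_k$ infinitely often as well.

*Proof:* Let $N$ now be the largest even integer not exceeding $\sqrt\kappa/10$. Set $\lambda:=1/(50N^2)$, $\eta:=N^{-3}$ and $\varrho:=4\sqrt N$. Fix $N+1$ disjoint groups of $N^7$ coordinate vectors.

Time is divided into epochs. For each epoch, draw $v_0,\dots,v_N$ independently and uniformly from the respective groups. Put
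$$\xi_j:=v_j^\top x,\qquad\ell_j:=\xi_0/\sqrt N-\xi_j-1-j/N,$$
$$g:=\tfrac12\|x\|^2-\beta\xi_0+\alpha\max\{0,\|x\|-\varrho,\ell_1,\dots,\ell_N\}.$$
The cost is $Sg$, and an epoch has four phases.

1. With $\beta=0$, raise $\alpha$ from $0$ to $2N$ in $O(N^{3/2})$ steps of size at most $5/\sqrt N$.
2. Raise $\beta$ in $N/2$ equal steps to $\beta^\star:=3\sqrt N+N^{-1/2}\sum_{j=1}^N(2-j/N)\le5\sqrt N$.
3. Keep the cost fixed for two rounds. In the first, the *test round*, let $X_k=Y_k$ be the ball of radius $R$ about its unconstrained minimiser.
4. Return $\beta$ and then $\alpha$ to zero, with the same step sizes.

In all other rounds, $X_k=Y_k=\mathbb R^n$. Clearance $R$ holds. By Lemma A.1, Assumptions 1 and 2 hold with parameters $1/2$, $\kappa/2$ and $10/\sqrt N$. In these units $\sqrt\kappa V=\Theta(\sqrt N)$, and we rescale as before.

In the test round, $g$ is minimised at
$$x^\circ:=3\sqrt Nv_0+\sum_{j=1}^N(2-j/N)v_j.$$
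Indeed, $\|x^\circ\|<\varrho$, every $\ell_j$ vanishes there, and $x^\circ-\beta^\star v_0+\sum_j(2-j/N)\nabla\ell_j=0$, with weights summing to at most $\alpha$. The minimiser of $Sg$ is within $100/N$ of $x^\circ$.

Now call $j$ hidden from $x$ if $|\xi_j|\le\|x\|/N^2$. Simulate an epoch by deleting all $\ell_j$ during phase 1, and those with $j>i$ in round $i$ of phase 2. Require that

- $0,\dots,N$ are hidden from all queries of phase 1;
- $i,\dots,N$ are hidden from query $i$ of phase 2;
- all $j>N/2$ are hidden from the test iterate.

Given the history before the epoch, each simulated point is independent of the vectors required to be hidden from it. Any point has at most $N^4$ coordinates that violate the hiding inequality. So all requirements hold with conditional probability $1-O(N^{3/2}\cdot N\cdot N^{-3})\ge1/2$.

Suppose they hold. Let $x$ be a proximal point of the truncated function, taken at a point within $2\eta$ of a query $q$. Then
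$$\|(1+\lambda)x-q\|\le\lambda(5\sqrt N+4N)+2\eta\le\frac1{10N}.$$
Hence $|\xi_j(x)|\le\|x\|/N^2+1/(5N)$ for the hidden indices. If $\|x\|\le2\varrho$, this is at most $1/(2N)$. The deleted terms are then negative in phase 1, and at most $\ell_i$ in round $i$ of phase 2. If $\|x\|>2\varrho$, they are at most $\|x\|-\varrho$. By Lemma A.1(c), the simulation agrees with the true run.

The test iterate either has norm greater than $2\varrho$, or has $\xi_j=o(1)$ for every $j>N/2$. In both cases its error is at least $\sqrt N/2$, so it is infeasible if $R<\sqrt N/2$. By the conditional Borel–Cantelli lemma, this happens in infinitely many epochs almost surely. Fubini's theorem then gives a fixed instance with this property. ■

### B. Matching bounds

*Corollary 5.2 (Critical radii):* Under Assumptions 1 and 2, and for $\kappa$ above an absolute constant:

(a) The critical overlap radius is $\Theta(\kappa V)$ for deterministic solvers and $\Theta(\sqrt\kappa V)$ for randomised solvers.

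(b) The critical clearance radius is $\Theta(\sqrt\kappa V)$ for both classes.

*Proof:* The deterministic overlap radius lies between $c\kappa V$, by Theorem 4.1(a), and $(\kappa-1)V/2$, by [11]. The other three radii are at least $c\sqrt\kappa V$ by Proposition 5.1, and at most $40\sqrt\kappa V$ by Theorems 3.3 and 3.4. ■

*Remark 5.1:* For large $\kappa$, the same results determine the best dimension-free guarantee on $\limsup e_k$ for deterministic solvers, outside a constant-factor window of radii. Under overlap, it is $\Theta(\kappa V)$ for $R\le c\kappa V$ and $\Theta(\sqrt\kappa V)$ for $R\ge40\kappa V$. Under clearance, the same drop occurs between $R=c\sqrt\kappa V$ and $R=40\sqrt\kappa V$.

## VI. Conclusion

For large condition numbers and high dimension, no deterministic solver with one query per step improves the overlap requirement of [11] by more than a constant factor. When the overlap is a small enough multiple of $\kappa V$, the same is true of its tracking bound. A warm start, randomisation or a known clearance each improves both quantities by a factor of order $\sqrt\kappa$, although randomisation may need time exponential in the dimension. We have not optimised the constants or the condition $n\ge\kappa^8$. The exact critical radii, and their behaviour in low dimension, remain open.

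## Appendix

### A. Technical Lemmata

Fix $\lambda\in(0,1]$ and $\eta>0$. For a 1-strongly convex $g:\mathbb R^n\to\mathbb R$, define the Moreau envelope
$$g^\lambda(z):=\min_x\Big\{g(x)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
The minimiser $\pi_g(z)$ is the *proximal point*. Let $Sg$ be the convolution of $g^\lambda$ with a fixed smooth probability density supported in $B(0,\eta)$.

*Lemma A.1:* Let $g,\hat g:\mathbb R^n\to\mathbb R$ be 1-strongly convex.

(a) $Sg$ is $C^\infty$, with $\frac12I\preceq\nabla^2Sg\preceq\lambda^{-1}I$. Its minimiser is within $2\eta/\lambda$ of that of $g$.

(b) $\|\pi_g(z)-z\|\le\lambda\|v\|$ for every $v\in\partial g(z)$.

(c) If $\hat g\le g$, with equality at $\pi_{\hat g}(z)$ for all $z\in B(q,2\eta)$, then $S\hat g=Sg$ on $B(q,\eta)$.

(d) If $\hat g-g$ is $\epsilon$-Lipschitz on a set containing $\pi_g(z)$ and $\pi_{\hat g}(z)$ for all $z\in B(x,\eta)$, then $\|\nabla S\hat g(x)-\nabla Sg(x)\|\le\epsilon$.

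*Proof:* We use standard facts from [2, Chapters 5 and 6]. The map $\pi_g$ is non-expansive, and $\nabla g^\lambda(z)=(z-\pi_g(z))/\lambda$ is $\lambda^{-1}$-Lipschitz. The envelope has the same minimiser as $g$. Its conjugate is $g^*+\frac\lambda2\|\cdot\|^2$, so it is $(1+\lambda)^{-1}$-strongly convex.

Convolution preserves these curvature bounds and changes the gradient by at most $\eta/\lambda$, which proves (a). Part (b) follows from $\pi_g(z+\lambda v)=z$.

For (c), evaluating the minimand for $g$ at $\pi_{\hat g}(z)$ gives $g^\lambda\le\hat g^\lambda\le g^\lambda$ on $B(q,2\eta)$.

For (d), let $p=\pi_g(z)$ and $\hat p=\pi_{\hat g}(z)$. Adding the strong convexity inequalities of the two minimands gives
$$\lambda^{-1}\|p-\hat p\|^2\le(\hat g-g)(p)-(\hat g-g)(\hat p)\le\epsilon\|p-\hat p\|.$$
The gradients of the two envelopes thus differ by at most $\epsilon$ on $B(x,\eta)$, and averaging completes the proof. ■

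*Lemma A.2:* Let $N\ge1$ and $J\ge2$ be integers. If $d>16N^4\ln J$, there are $J$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $1/(2N^2)$ in modulus. For any such family and any $y$, fewer than $2N^2$ of its vectors satisfy $|v^\top y|>\|y\|/N$.

*Proof:* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-d/(8N^4))<2/J^2$. A union bound gives existence.

Suppose $b\ge1$ of the vectors satisfy $|v^\top y|>\|y\|/N$. Sum them with signs chosen to make each $v^\top y$ positive. The sum has norm greater than $b/N$, and squared norm at most $b+b^2/(2N^2)$. Hence $b<2N^2$. ■
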